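# Exact Error Bounds for Feature Omission with Few Observation Values, and Convergence Rates for Context Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schlüter, Beck and Ney bounded the loss in *Bayes* accuracy caused by omitting a feature in terms of the *Gini* difference. Their bounds are tight when the feature takes more values than there are classes. This work solves all remaining cases. For $C$ classes and a feature with $2\le M\le C$ values, the attainable pairs of accuracy difference and *Gini* difference are determined in closed form. The result extends to feature selection. For a binary feature, it raises the slope of the class-independent linear lower bound from $1$ to $1+1/\sqrt2$. The tightness question for context reduction is also answered, for arbitrary string priors and local observation models. For fixed $C$ and string length $N$, the attainable pairs approach the region between the earlier bounds at a distance of exact order $(\log N)/N$. The threshold that guarantees a smaller *Bayes* error lies below the earlier threshold by a gap of exact order $1/N$.

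## 1 Introduction

A feature can change the class posterior without changing any decision. A smooth measure of the information in a feature therefore does not determine its effect on the *Bayes* error, and one has to ask which effects are compatible with a given value of the measure.

For the *Bayes* error itself, such questions are classical. Devijver [4] gave bounds in terms of the Bayesian distance. Exact bounds were found by Feder and Merhav [6] for the conditional entropy, and by Pinelis [7] for total variation. Sakai [8] treats general conditional measures by majorization. For differences of errors, Beraha et al. [2] bound the cost of removing features by conditional mutual information, and Yang et al. [11] study the mismatch between a model and the true distribution.

The closest work is that of Schlüter, Beck and Ney [9], announced in [1]. For feature omission with $C$ classes, they prove upper and lower bounds on the accuracy difference in terms of the *Gini* difference. We know of no later sharpening of these bounds. Two questions are left open in [9].

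The first concerns the number $M$ of values of the omitted feature. Tightness of the complete bounds is proved for $M>C$, and simulations show gaps for smaller $M$. Binary attributes and the questions of a binary decision tree always belong to this open case. We give the exact bounds for all $2\le M\le C$ (Theorem 1). For example, let $C=10$ and $M=2$, and let the *Gini* difference be $3/8$. Then [9] places the accuracy difference in $[0.15,\,0.580\ldots]$, whereas its exact range is $[0.25,\,0.433\ldots]$.

The second question concerns context reduction in string classification, where the simulations in [9] suggest that better bounds exist. We prove that they do for every fixed string length, and that no improvement holds for all lengths simultaneously. For fixed $C$, the order of the possible improvement is determined, both for the whole region and for the threshold (Theorems 6 and 7). The exact region for a fixed length is not determined.

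Sec. 2 fixes the notation, Sec. 3 states the bounds for feature omission, and Sec. 4 proves them. Sec. 5 covers feature selection. Secs. 6 and 7 treat context reduction, and Sec. 8 concludes.

## 2 Feature Omission: Definitions

Let $pr(c,x)$ be a distribution on $\{1,\dots,C\}\times\mathcal X$, with $C\ge2$ and $M=|\mathcal X|\ge2$. Zero probabilities are allowed. Write $p$ for the prior, $w_x=pr(x)$, and $q_x=pr(\cdot|x)$. The vector $w_xq_x$ is the *column* of $x$. Unit vectors are denoted by $e_c$, the all-ones vector by $\mathbf 1$, and the Euclidean norm by $\|\cdot\|$. Put

$$A^*=\sum_xw_x\max_cq_x(c),\qquad G^*=\sum_xw_x\|q_x\|^2 .$$

Both are 1-Lipschitz functions of $pr$ in the $\ell_1$ norm. For $G^*$, this holds because its partial derivatives $2q_x(c)-\|q_x\|^2$ lie in $[-1,1]$. The accuracy difference is $\Delta A=A^*-\max_cp(c)\ge0$, and the *Gini* difference is

$$\Delta G=G^*-\|p\|^2=\sum_xw_x\|q_x-p\|^2=\frac12\sum_{x,x'}w_xw_{x'}\|q_x-q_{x'}\|^2. \tag{1}$$

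We also use

$$B=A^*-p(1)=\sum_xw_x\big[\max_cq_x(c)-q_x(1)\big],\qquad D=A^*-G^*,\qquad \varphi(p)=p(1)-\|p\|^2 .$$

Then $\Delta A\le B$, with equality if class 1 maximizes the prior. Call an entry $pr(c,x)$ *fractional* if $0<pr(c,x)<\max_{c'}pr(c',x)$. The formula

$$D=\sum_{x,c}pr(c,x)\big[\max_{c'}q_x(c')-q_x(c)\big]$$

shows that $D\ge0$, with equality iff no entry is fractional.

Let $\theta_n=\frac{n-1}{4n}$ and $\pi_n=\frac12e_1+\frac1{2n}\mathbf 1\in\mathbb R^n$. The following two identities underlie [9, Theorem 3]:

$$\Delta G=B+\varphi(p)-D,\qquad \varphi(p)=\theta_n-\|p-\pi_n\|^2. \tag{2}$$

The second holds for every $p\in\mathbb R^n$ with sum one, even if some entries are negative.

With $a_+=\max\{a,0\}$, the bounds of [9, Theorems 1–4] say that $(\Delta A,\Delta G)$ lies in

$$\mathcal R_C=\Big\{(\delta,\gamma):\ 0\le\delta\le\tfrac{C-1}C,\ \ \tfrac C{C-1}\delta^2\le\gamma\le\Gamma_C(\delta)\Big\},$$

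$$\Gamma_C(\delta)=\delta+\theta_C-\tfrac C{C-1}\big(\delta-\tfrac{C-1}{2C}\big)_+^2 .$$

It is shown there that the boundary of $\mathcal R_C$ is attained with $C+1$ observations. In particular, for $1\le m\le C-1$ and $0\le\lambda\le1$, [9, Eq. (6)] gives the $m+2$ columns

$$\frac{C+\lambda}{2C}e_1,\qquad \frac{e_c}{2C}\ \ (2\le c\le m),\qquad \frac{\lambda}{2C}\sum_{c>m}e_c,\qquad \frac{1-\lambda}{2C}\Big(e_1+\sum_{c>m}e_c\Big). \tag{3}$$

They have $p=\pi_C$ and $D=0$, so that $\Delta A=\frac{m-1+\lambda}{2C}$ and $\Delta G=\Delta A+\theta_C$.

## 3 Exact Range for Feature Omission

In Secs. 3–5, assume $2\le M\le C$ and put $r=M-1$. For $M\le n\le C$, write $K=n-r$ and define

$$U_n=\frac{(r-1)(K+1)}n,\qquad V_n=\frac{(r-1)(K-1)+r/K}n,$$

$$\Phi_n(\delta)=\delta+\theta_n-\frac1{V_n}\Big(\delta-\frac r{2n}\Big)^2 .$$

In particular, $\Phi_M(\delta)=2\delta-\frac M{M-1}\delta^2$. For $M\ge3$, define

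$$\Psi_n(\delta)=\delta+\theta_n-\frac1{U_n}\Big(\delta-\frac{r-1}{2n}\Big)_+^2 .$$

For $M=2$, we have $\Phi_n(\delta)=n\delta\,(1-(n-1)\delta)$. In this case put $\omega=\frac14(1+\sqrt{1-8\delta})$ for $\delta\le\frac18$, and define

$$\Psi_C(\delta)=\begin{cases}4\frac{C-1}C\,\omega(1-\omega)^3&\text{if }\delta\le\frac18\text{ and }(C-1)\delta\le\omega,\\ 0&\text{otherwise.}\end{cases}$$

Finally, let

$$\Gamma_{C,M}(\delta)=\begin{cases}\max\{\Psi_C(\delta),\Phi_M(\delta),\dots,\Phi_C(\delta)\}&\text{for }0\le\delta\le\frac12,\\ \Phi_M(\delta)&\text{for }\frac12<\delta\le\frac{M-1}M.\end{cases}$$

**Theorem 1.** *Let $2\le M\le C$. A pair $(\delta,\gamma)$ equals $(\Delta A,\Delta G)$ for some distribution with $C$ classes and $M$ observations iff*

$$0\le\delta\le\frac{M-1}M\qquad\text{and}\qquad\frac M{M-1}\delta^2\le\gamma\le\Gamma_{C,M}(\delta).$$

*The function $\Gamma_{C,M}$ is continuous and strictly increasing, with $\Gamma_{C,M}(0)=\theta_C$.*

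The tight lower bound on $\Delta A$ is therefore $0$ for $\Delta G\le\theta_C$, and $\Gamma_{C,M}^{-1}(\Delta G)$ beyond this threshold.

## 4 Feature Omission: Error Bounds and Proofs

For $0\le\delta\le\frac{M-1}M$, define

$$\Gamma^*(\delta)=\max\{\Delta G:\ \Delta A\le\delta\},$$

taken over all distributions with $C$ classes and $M$ observations. The maximum exists by compactness, and a distribution attaining it is called a *maximizer*. Every distribution with $B\le\delta$ is feasible. We will show that $\Gamma^*=\Gamma_{C,M}$, starting with four lemmas.

**Lemma 1.** *Let $M\le n\le C$, let $p\in\mathbb R^n$ have sum one, and put $\rho=\|p-\pi_n\|$. Let $S_1,\dots,S_j$ be disjoint non-empty subsets of $\{2,\dots,n\}$, and let $h_l$ be the mean of $p$ on $S_l$.*

*(a) If $j=r-1$, then $\big|\sum_lh_l-\frac{r-1}{2n}\big|\le\sqrt{U_n}\,\rho$.*

*(b) If $j=r$ and the sets cover $\{2,\dots,n\}$, then $\big|\sum_lh_l-\frac r{2n}\big|\le\sqrt{V_n}\,\rho$.*

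*Proof:* Let $\ell\in\mathbb R^n$ equal $1/|S_l|$ on each $S_l$, and $0$ elsewhere. Then

$$\sum_lh_l-\frac j{2n}=\Big\langle\ell-\frac jn\mathbf 1,\ p-\pi_n\Big\rangle,\qquad\Big\|\ell-\frac jn\mathbf 1\Big\|^2=\sum_l\frac1{|S_l|}-\frac{j^2}n .$$

In (a), the squared norm is at most $r-1-(r-1)^2/n=U_n$. In (b), convexity of $1/k$ shows that it is largest for the sizes $1,\dots,1,K$, where it equals $r-1+1/K-r^2/n=V_n$. Now apply the *Cauchy-Schwarz* inequality. □

**Lemma 2.** *For $3\le M\le n\le C$,*

$$\Psi_n(\delta)=\delta+\max\Big\{\varphi(p):\ p\in\mathbb R^n,\ \sum_cp(c)=1,\ \sum_{c=2}^rp(c)\ge\delta\Big\}.$$

*Consequently, $\Psi_n\le\Psi_C$.*

*Proof:* By (2) and Lemma 1(a), the right side is at most $\Psi_n(\delta)$. For $\delta\le\frac{r-1}{2n}$, equality holds at $p=\pi_n$. Otherwise take

$$p=\Big(\tfrac12+b,\ \underbrace{\tfrac\delta{r-1},\dots,\tfrac\delta{r-1}}_{r-1},\ \underbrace{b,\dots,b}_K\Big),\qquad b=\frac{1/2-\delta}{K+1}. \tag{4}$$

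Then $p-\pi_n$ is constant on $\{2,\dots,r\}$ and on its complement, which gives equality in Lemma 1(a). The last claim follows by appending zeros to $p$. □

**Lemma 3.** *Let $M=2$, $\delta\ge0$, $0<w<1$ and $w\ge(C-1)\delta$. Put $h=(w+\delta)/C$. The columns $(1-w)e_1$ and $(h-\delta,h,\dots,h)$ form a distribution with $B=\delta$ and*

$$\Delta G=H(w):=\frac{C-1}C\cdot\frac{(1-w)(w+\delta)^2}w .$$

*A local maximum of $H$ in $(0,1)$ can occur only for $\delta\le\frac18$ and at $w=\omega$. Moreover, $H(\omega)=4\frac{C-1}C\omega(1-\omega)^3$.*

*Proof:* The squared distance between the two posteriors is $C(C-1)h^2/w^2$, so (1) gives the formula. The derivative $H'(w)$ has the sign of $w-2w^2-\delta$, whose larger root is $\omega$. Finally, $\omega+\delta=2\omega(1-\omega)$. □

The next lemma leads to posteriors that are constant on their support, apart from one smaller entry. The same shape is extremal in [6] and [7]. Here, only one such entry is needed in the entire joint distribution.

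**Lemma 4.** *Every maximizer satisfies $\Delta A=\delta$. Some maximizer has at most one fractional entry.*

*Proof:* The posteriors $e_1$ and $\mathbf 1/C$, with equal weights, give $\Delta A=0$ and $\Delta G=\theta_C>0$. Hence a maximizer has $w_x<1$ for all $x$. By (1), $\Delta G$ is then strictly convex in each single $q_x$ with $w_x>0$.

Suppose that a maximizer has $\Delta A<\delta$. All small perturbations are feasible, so each of these posteriors is a unit vector. Thus $p$ is supported within a set of $M$ classes, with $\Delta A=1-\max_cp(c)$ and $\Delta G=1-\|p\|^2$. Every prior on this set can be realized by $M$ unit-vector posteriors. Since $\Delta A<\frac{M-1}M$, the prior is not uniform on the set. A small step towards the uniform prior increases $\Delta G$, a contradiction.

For the second claim, take a maximizer in which class 1 maximizes the prior. Fix its weights, and fix a *Bayes* decision $c_x$ for each $x$ with $w_x>0$. Consider the polytope of all families of posteriors satisfying

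$$q_x(c)\le q_x(c_x)\ \text{ for all }x,c,\qquad\sum_xw_x[q_x(c_x)-q_x(1)]\le\delta .$$

It contains the maximizer, and all its points are feasible. By (1), $\Delta G$ is convex on it, so some vertex is a maximizer.

A fractional entry $(c,x)$ allows $q_x$ to move slightly in both directions along $e_c-q_x$, respecting all constraints except possibly the last. Two fractional entries give two linearly independent directions. Some non-zero combination of them leaves the last sum unchanged, which is impossible at a vertex. □

### 4.1 Upper Bound for Feature Omission

**Theorem 2.** *Every distribution with $M$ observations satisfies*

$$\Delta A\le\sqrt{\frac{M-1}M\Delta G}\le\frac{M-1}M .$$

*Proof:* Let $c_x$ be *Bayes* decisions, and put $\bar e=\sum_xw_xe_{c_x}$. Using $\sum_xw_x(q_x-p)=0$ and the *Cauchy-Schwarz* inequality,

$$\Delta A\le\sum_xw_x\langle q_x-p,e_{c_x}\rangle=\sum_xw_x\langle q_x-p,e_{c_x}-\bar e\rangle\le\sqrt{\Delta G\,(1-\|\bar e\|^2)} .$$

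The probability vector $\bar e$ has at most $M$ non-zero entries, so $\|\bar e\|^2\ge1/M$. Also, (1) gives $\Delta G\le1-\sum_xw_x^2\le\frac{M-1}M$. □

### 4.2 Lower Bound for Feature Omission

**Theorem 3.** *For $2\le M\le C$, we have $\Gamma^*\le\Gamma_{C,M}$. In particular, $\Delta G\le\Gamma_{C,M}(\Delta A)$.*

*Proof:* Choose a maximizer with the fewest fractional entries, and label the classes so that class 1 maximizes the prior. By Lemma 4, $B=\Delta A=\delta$, and at most one entry is fractional. If $\delta=0$, then (2) gives $\Delta G\le\theta_C=\Psi_C(0)$. So let $\delta>0$.

For $w_x>0$, let $h_x$ be the largest entry of column $x$, and let $S_x$ be the set of classes attaining it. Call such an $x$ *active* if $1\notin S_x$. Then

$$\delta=\sum_{x\text{ active}}[h_x-pr(1,x)]. \tag{5}$$

Some observation of positive weight is not active. Otherwise, $p(1)$ would consist of at most one fractional entry, and would be smaller than the prior of another class. Hence between $1$ and $r$ observations are active. If a set $T\subseteq\{2,\dots,C\}$ meets $S_x$ for every active $x$, then (5) implies

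$$\sum_{c\in T}p(c)\ge\delta. \tag{6}$$

*Step 1: Large accuracy differences.* Let $\delta>\frac12$. Apply (6) with $|T|\le r$. This gives $\sum_{c\ge2}p(c)^2\ge\delta^2/r$ and $p(1)\le1-\delta<\frac12$. By (2),

$$\Delta G\le\delta+\delta(1-\delta)-\delta^2/r=\Phi_M(\delta).$$

From now on, let $\delta\le\frac12$.

*Step 2: Few or overlapping decisions.* Suppose that fewer than $r$ observations are active, or that the sets $S_x$ of two active observations intersect. Then $r\ge2$, and (6) holds for a set with $|T|=r-1$. Eq. (2) and Lemma 2 give $\Delta G\le\Psi_C(\delta)$.

We may thus name the observations $0,1,\dots,r$, where $1,\dots,r$ are active, $S_1,\dots,S_r$ are disjoint, $w_0>0$, and $1\in S_0$. Relabel the other classes so that $S_1\cup\dots\cup S_r=\{2,\dots,n\}$. Then $M\le n\le C$.

*Step 3: The inactive observation has $q_0=e_1$.* For active $x$, we have $q_x(1)<\frac12$. The inequalities $\|q_0\|^2\le q_0(1)$ and $\langle q_0,q_x\rangle\ge q_0(1)q_x(1)$ give

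$$\|e_1-q_x\|^2-\|q_0-q_x\|^2\ge(1-q_0(1))(1-2q_x(1)).$$

Replacing $q_0$ by $e_1$ preserves $B$. By (1), it would increase $\Delta G$ unless $q_0=e_1$.

If no entry is fractional, then $p$ is supported on $\{1,\dots,n\}$ and equals $h_x$ on $S_x$ for $1\le x\le r$. Also $\sum_{x=1}^rh_x=\delta$. Eq. (2) and Lemma 1(b) then give $\Delta G\le\Phi_n(\delta)$.

Otherwise, we may assume that the fractional entry is $t=pr(c_*,r)$. Write

$$h=h_r,\qquad k=|S_r|,\qquad d=h-t>0,\qquad w=w_r=kh+t .$$

Only column $r$ contributes to $D$, and $D=td/w$.

*Step 4: The weight $w$ is at most $\frac12$.* Move weight from observation $r$ to observation $0$, keeping the posteriors fixed. This decreases $B$. With $s=q_r(1)$, we have $p(1)=w_0+ws$ and $\langle p,q_r\rangle\ge w_0s+w\|q_r\|^2$. The derivative of $\Delta G$ along this move is therefore

$$1-\|q_r\|^2-2\langle p,e_1-q_r\rangle\ \ge\ (1-2w_0)(1-s)+(2w-1)(\|q_r\|^2-s).$$

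The number $s$ is either zero or the smallest positive entry of $q_r$, so $\|q_r\|^2\ge s$. If $w>\frac12$, then $w_0<\frac12$ and the derivative is positive, a contradiction.

It follows that $D\ge2td$. For a class $c\ne1$, put

$$p^-=p-t(e_c-e_1),\qquad p^+=p+d(e_c-e_1).$$

Along $e_c-e_1$, the function $\varphi$ is quadratic with leading coefficient $-2$. Hence $\frac dh\varphi(p^-)+\frac th\varphi(p^+)=\varphi(p)-2td$, and (2) yields

$$\Delta G\le\delta+\max\{\varphi(p^-),\varphi(p^+)\}. \tag{7}$$

*Step 5: The fractional entry belongs to class 1.* Suppose that $c_*\ne1$, and take $c=c_*$. Moving mass $t$ from entry $(c_*,r)$ to entry $(1,0)$ gives a distribution with prior $p^-$. Moving mass $d$ in the opposite direction gives one with prior $p^+$. The second move is possible because $pr(1,0)=p(1)\ge h$.

Both distributions have $B=\delta$ and no fractional entry. By (2) and (7), one of them is a maximizer, contrary to our choice. Thus $c_*=1$. The prior is supported on $\{1,\dots,n\}$ and equals $h_x$ on $S_x$ for $1\le x\le r$. Eq. (5) becomes

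$$\sum_{x=1}^rh_x=\delta+t,\qquad\sum_{x=1}^{r-1}h_x=\delta-d. \tag{8}$$

Since $k\le K=n-r$, three cases remain.

*Step 6: The case $r=1$.* Suppose that $n<C$. Move a small mass $\varepsilon$ from each of the $n$ positive entries of $q_1$ to one unused class. This preserves $B$. The entries of $q_1-e_1$ sum to zero on the first $n$ classes, so $\|q_1-e_1\|^2$ increases by $(n+n^2)\varepsilon^2$. This contradicts maximality.

Hence $n=C$, and the distribution is that of Lemma 3, with $w>(C-1)\delta$ because $t>0$. The weight $w$ must be a local maximum of $H$. Therefore $w=\omega$ and $\Delta G=\Psi_C(\delta)$.

*Step 7: The case $r\ge2$, $k=K$.* Here $S_1$ consists of a single class $c$. Use this class in (7). By (8), the means of $p^-$ on $S_1,\dots,S_r$ sum to $\delta$. So do the means of $p^+$ on $S_1,\dots,S_{r-1}$. Lemma 1, which allows negative entries, gives

$$\delta+\varphi(p^-)\le\Phi_n(\delta),\qquad\delta+\varphi(p^+)\le\Psi_n(\delta)\le\Psi_C(\delta).$$

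*Step 8: The case $r\ge2$, $k\le K-1$.* Put $u=\sqrt{U_n}$, $v=\sqrt{V_n}$, and $\rho=\|p-\pi_n\|$. Then

$$nu^2\ge k+1,\qquad nv^2\ge k,\qquad\Delta G=\delta+\theta_n-\rho^2-D .$$

If $\delta\le\frac{r-1}{2n}$, then $\Delta G\le\delta+\theta_n=\Psi_n(\delta)$. If $\delta\ge\frac r{2n}$, then (8) and Lemma 1(b) give $v\rho\ge\delta-\frac r{2n}\ge0$, so $\Delta G\le\Phi_n(\delta)$. For $\delta$ between these values, let

$$R=\min\Big\{\frac1u\Big(\delta-\frac{r-1}{2n}\Big),\ \frac1v\Big(\frac r{2n}-\delta\Big)\Big\}>0 .$$

Then $R(u+v)\le\frac1{2n}$ and $\max\{\Phi_n(\delta),\Psi_n(\delta)\}=\delta+\theta_n-R^2$. It suffices to prove $\rho^2+D\ge R^2$, and we may assume $\rho<R$.

By (8) and Lemma 1, $d\ge u(R-\rho)$ and $t\ge v(R-\rho)$. Since $w=(k+1)t+kd$,

$$\frac1D=\frac{k+1}d+\frac kt\le\frac{n(u+v)}{R-\rho}\le\frac1{2R(R-\rho)} .$$

Thus $D\ge2R(R-\rho)\ge R^2-\rho^2$. Together with $\Psi_n\le\Psi_C$, this completes the proof. □

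### 4.3 Tightness of the Error Bounds

**Theorem 4.** *For $2\le M\le C$, we have $\Gamma^*\ge\Gamma_{C,M}$.*

*Proof:* The columns $(1-\delta)e_1$ and $\frac\delta re_c$, $2\le c\le M$, give $B=\delta$ and $\Delta G=\Phi_M(\delta)$. This settles $\delta>\frac12$. Now let $\delta\le\frac12$.

*The function $\Psi_C$.* For $M=2$, use Lemma 3 with $w=\omega$ whenever $\Psi_C(\delta)\ne0$. For $M\ge3$ and $\delta\le\frac{r-1}{2C}$, use (3) with $m\le r-1$. For $M\ge3$ and larger $\delta$, put $b=(\frac12-\delta)/(C-r+1)$ and take the $M$ columns

$$\frac12e_1,\qquad\frac\delta{r-1}e_c\ \ (2\le c\le r),\qquad b\Big(e_1+\sum_{c>r}e_c\Big).$$

They have $B=\delta$, $D=0$, and the prior (4) with $n=C$. Hence $\Delta G=\Psi_C(\delta)$.

*The functions $\Phi_n$.* Take the vector $\ell$ from the proof of Lemma 1 for the sets $\{2\},\dots,\{r\},\{r+1,\dots,n\}$. With $\tau=(\delta-\frac r{2n})/V_n$, let

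$$p=\pi_n+\tau\Big(\ell-\frac rn\mathbf 1\Big)=:\big(p(1),\ \underbrace{a,\dots,a}_{r-1},\ \underbrace{b,\dots,b}_K\big).$$

Then $(r-1)a+b=\delta$ and $\delta+\varphi(p)=\Phi_n(\delta)$. If $p\ge0$, the columns

$$p(1)e_1,\qquad ae_c\ \ (2\le c\le r),\qquad b\sum_{c=r+1}^ne_c$$

give $B=\delta$, $D=0$, and $\Delta G=\Phi_n(\delta)$. It remains to examine the signs.

For $r=1$, we have $b=\delta$ and $\Phi_n(\delta)=n\delta\,p(1)$. If $p(1)<0$, then $\Phi_n(\delta)<0$ and there is nothing to prove.

Let $r\ge2$ and $\tau\le0$. Then $a$ is the smallest entry of $p$, and $\delta\le\frac r{2n}$. If $a<0$, Lemma 1(a) gives

$$U_n\|p-\pi_n\|^2\ge\frac1{4n^2}\ge\Big(\delta-\frac{r-1}{2n}\Big)_+^2 .$$

In that case, $\Phi_n(\delta)\le\Psi_n(\delta)\le\Psi_C(\delta)\le\Gamma^*(\delta)$.

Let $r\ge2$ and $\tau>0$. Then $p$ lies on the segment from $\pi_n$ to the vector obtained for $\delta=\frac12$. With $\nu=nV_n\ge1$, the latter vector satisfies

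$$2na=1+\frac{K^2}\nu,\qquad2nb=\frac{1+r/K}\nu,\qquad2n\,p(1)=n-\frac{n-1-r/K}\nu .$$

All three numbers are positive, so $p\ge0$. □

*Proof of Theorem 1:* Necessity follows from Theorems 2 and 3. By Theorems 3 and 4, $\Gamma^*=\Gamma_{C,M}$. Lemma 4 shows that every point of its graph is attained, and that the function is strictly increasing. It is right-continuous by compactness.

For $0\le s\le1$, replacing each $q_x$ by $sq_x+(1-s)\mathbf 1/C$ has the effect

$$(\Delta A,\Delta G)\mapsto(s\,\Delta A,\ s^2\Delta G). \tag{9}$$

Hence $\Gamma^*(s\delta)\ge s^2\Gamma^*(\delta)$, which gives left-continuity. The map (9) also produces all pairs $(0,\gamma)$ with $0\le\gamma\le\theta_C$.

Finally, let $(\delta,\gamma)$ satisfy the stated inequalities, with $\delta>0$. The ratio $\Gamma^*(\delta')/\delta'^2$ is at least $\gamma/\delta^2$ at $\delta'=\delta$. At $\delta'=\frac{M-1}M$, it equals $\frac M{M-1}\le\gamma/\delta^2$. So it equals $\gamma/\delta^2$ at some $\delta'\ge\delta$. Apply (9) with $s=\delta/\delta'$ to a maximizer for $\delta'$. □

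Applied to the boundary distributions of [9], the same scaling argument shows that every point of $\mathcal R_C$ is attained with $C+1$ observations.

Theorem 2 improves the upper bound of [9] whenever $M<C$ and $\Delta G>0$. For the lower bound, the comparison is as follows.

**Corollary 1.** *Let $2\le M\le C$ and $0\le\delta\le\frac{M-1}M$. Then $\Gamma_{C,M}(\delta)=\Gamma_C(\delta)$ if $\delta\le\frac{M-2}{2C}$, or $\delta=\frac{M-1}{2C}$, or $M=C$ and $\delta\ge\frac{C-1}{2C}$. In all other cases, $\Gamma_{C,M}(\delta)<\Gamma_C(\delta)$.*

*Proof:* For $\delta\le\frac{C-1}{2C}$, compare the defining formulas with $\Gamma_C(\delta)=\delta+\theta_C$. Only $\Psi_C$ for $M=2$ and $\delta>0$ needs comment. By (2), equality there requires $D=0$ and $p=\pi_C$ in Lemma 3, and hence $\delta=h=\frac1{2C}$.

For larger $\delta$, let class 1 maximize the prior. Then $p(1)=A^*-\delta\le1-\delta$, and the *Cauchy-Schwarz* inequality gives

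$$\|p-\pi_C\|^2\ge\tfrac C{C-1}\big(p(1)-\tfrac{C+1}{2C}\big)^2\ge\tfrac C{C-1}\big(\delta-\tfrac{C-1}{2C}\big)^2 .$$

By (2), $\Delta G=\Gamma_C(\delta)$ forces equality in both steps. Then $A^*=1$ and the prior has full support, which requires $M=C$. For $M=C$, we have $\Phi_C=\Gamma_C$ on this range. □

## 5 Feature Selection

Suppose that a feature $z$ is retained and a feature $x$ with $M$ values is dropped. As in [9, Secs. 6 and 7], $\Delta\overline A$ and $\Delta\overline G$ are the averages over $z$ of the two differences for $pr(c,x|z)$. The role of the convex hull was already observed in a simulation [9, Fig. 6]. Theorem 1 identifies this hull.

**Theorem 5.** *Let $2\le M\le C$, and let $z$ range over a finite set with at least two elements. The attainable pairs are exactly those with*

$$0\le\Delta\overline A\le\frac{M-1}M,\qquad\frac M{M-1}(\Delta\overline A)^2\le\Delta\overline G\le\widehat\Gamma_{C,M}(\Delta\overline A),$$

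*where $\widehat\Gamma_{C,M}$ is the least concave majorant of $\Gamma_{C,M}$. For $M=2$ and every $C$,*

$$\Delta\overline A\ge\Big(1+\frac1{\sqrt2}\Big)\Big(\Delta\overline G-\frac14\Big), \tag{10}$$

*and the factor $1+1/\sqrt2$ cannot be increased.*

*Proof:* The stated set is the convex hull of the region in Theorem 1, so it contains all averages. That region is connected. By Fenchel's refinement of Carathéodory's theorem [5], each point in the convex hull of a connected planar set is a convex combination of two points of the set. Two values of $z$ therefore suffice.

For $M=2$, the inequality of arithmetic and geometric means gives

$$\Phi_n(\delta)=n\delta-n(n-1)\delta^2\le\tfrac14+\big(n-\sqrt{n(n-1)}\big)\delta\le\tfrac14+(2-\sqrt2)\delta .$$

For $\delta>0$, choose $C'\ge C$ so large that $\Psi_{C'}(\delta)=0$. Adding unused classes shows that $\Gamma_{C,2}(\delta)\le\Gamma_{C',2}(\delta)\le\frac14+(2-\sqrt2)\delta$. This bound also holds at $\delta=0$. Averaging over $z$ proves (10). Equality is attained on $\Phi_2$ at $\delta=1/\sqrt8$. □

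## 6 Context Reduction: Definitions

We use the string model of [9, Sec. 8]:

$$pr(c_1^N,x_1^N)=pr(c_1^N)\prod_{n=1}^NW(x_n|c_n),\qquad N\ge2 .$$

The string prior, the finite observation set, and the observation model $W$ are arbitrary. Fix a position $i$. Write $c=c_i$ and $x=x_i$, and let $y$ be the string of the other observations. If $p$ is the marginal of $c$, then

$$pr(c,x,y)=p(c)\,W(x|c)\,pr(y|c).$$

Each $pr(\cdot|c)$ is a mixture of products of $N-1$ distributions of the form $W(\cdot|c')$.

Let $A_i^*$ and $\tilde A_i$ be the *Bayes* accuracies for $c$ given $(x,y)$ and given $x$, respectively. Put $\Delta A_i=A_i^*-\tilde A_i$, and let $\Delta G_i$ be the corresponding difference of $G^*$. These are the differences for feature selection, with $x$ retained and $y$ dropped.

Let $\mathcal S_{C,N}$ be the set of attainable pairs $(\Delta A_i,\Delta G_i)$. By [9, Sec. 9], $\mathcal S_{C,N}\subseteq\mathcal R_C$. The threshold beyond which context must reduce the *Bayes* error is

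$$\theta_{C,N}=\sup\{\gamma:(0,\gamma)\in\mathcal S_{C,N}\}.$$

The examples below use the binary observation model $W_\varepsilon$ on $\{0,1\}$, defined by $W_\varepsilon(1|1)=\varepsilon$ and $W_\varepsilon(1|c)=0$ for $c\ne1$.

## 7 Extension to Context Reduction

### 7.1 Distance to the Single Symbol Bounds

Distances between pairs are measured in the maximum norm.

**Theorem 6.** *Let $C,N\ge2$.*

*(a) Every string model of Sec. 6 satisfies*

$$\Delta A_i\le\max_{0\le\alpha\le1}\frac{C-2+\alpha}{C-1+\alpha}\big(1-\alpha^{N-1}\big)\le\frac{C-1}C-\frac{\ln N}{4C^2N}.$$

*For $C=2$, the first bound is attained for every $N$.*

*(b) If $L=\lfloor\frac{N-1}{C+1}\rfloor\ge1$, every point of $\mathcal R_C$ lies within $(4\ln L+2)/L$ of a pair attained with binary observations.*

*Consequently, for fixed $C$ and $N\to\infty$, the Hausdorff distance between $\mathcal S_{C,N}$ and $\mathcal R_C$ is of exact order $(\log N)/N$.*

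*Proof:* (a) We use the standard *Doeblin* minorization. Put $\underline W(x)=\min_cW(x|c)$ and $\alpha=\sum_x\underline W(x)$. Since $pr(y|c)\ge\prod_{n\ne i}\underline W(x_n)$,

$$1-A_i^*=\sum_{x,y}\min_{c'}\sum_{c\ne c'}pr(c,x)\,pr(y|c)\ge\alpha^{N-1}(1-\tilde A_i).$$

Thus $\Delta A_i\le(1-\tilde A_i)(1-\alpha^{N-1})$. Moreover,

$$1-(C-1)\tilde A_i\le\sum_x\min_cpr(c,x)\le\alpha\max_cp(c)\le\alpha\tilde A_i .$$

So $\tilde A_i\ge1/(C-1+\alpha)$, which proves the first bound.

For the second bound, note that $\frac{C-2+\alpha}{C-1+\alpha}\le\frac{C-1}C-\frac{1-\alpha}{C^2}$. This suffices if $1-\alpha\ge\frac{\ln N}{4N}$. Otherwise $\alpha^{N-1}\ge e^{-2N(1-\alpha)}\ge N^{-1/2}$, and the gap to $\frac{C-1}C$ is at least $\frac12N^{-1/2}\ge\frac{\ln N}{4C^2N}$.

For $C=2$, use $W_{1-\alpha}$. Give the constant strings of classes 1 and 2 the probabilities $\frac1{1+\alpha}$ and $\frac\alpha{1+\alpha}$. The errors without and with context are $\frac\alpha{1+\alpha}$ and $\frac{\alpha^N}{1+\alpha}$. The maximizing $\alpha$ gives equality.

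(b) By Sec. 4.3, the given point is attained by a distribution $pr(c,j)$ with $j\in\{1,\dots,C+1\}$. Divide the positions other than $i$ into $C+1$ blocks of length at least $L$. Draw $(c,j)$ and set $c_i=c$. Fill block $j$ with class 1 and all other blocks with class 2. Use $W_\varepsilon$ with $\varepsilon=(\ln L)/L$.

Define $y'=y$ if $y\ne0$. If $y=0$, let $y'$ have a single 1, at the first position of block $j$. Then $y'$ determines $j$, and is independent of $c$ given $j$. The observation $(0,y')$ therefore has the same $A^*$ and $G^*$ as $j$.

We have $x\ne0$ with probability at most $\varepsilon$, and $(x,y)\ne(0,y')$ with probability at most $\varepsilon+(1-\varepsilon)^L$. By the Lipschitz property in Sec. 2, both differences lie within $4\varepsilon+2(1-\varepsilon)^L\le(4\ln L+2)/L$ of their targets.

The final claim follows from (a) and (b), since $(\frac{C-1}C,\frac{C-1}C)\in\mathcal R_C$. □

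**Corollary 2.** *At the middle position, every boundary point of $\mathcal R_C$ is approached as $N\to\infty$ by models with binary observations and position-dependent bigram priors.*

*Proof:* Each boundary point is attained by a pair of features $j_1,j_2\in\{1,\dots,C\}$ that are independent given $c$. Indeed, by Theorem 1 and Corollary 1 with $M=C$, one feature suffices except for the points given by (3) with $m=C-1$. For these, take the prior $\pi_C$ and define the features as follows:

- For $c\ge2$, let $j_1=c$. For $c=1$, let $j_1=1$ with probability $\frac{C+\lambda}{C+1}$, and $j_1=C$ otherwise.
- For $c=C$, let $j_2=2$ with probability $\lambda$. In all other cases, let $j_2=1$.

The non-zero columns of $(j_1,j_2)$ are those of (3).

Now set $c_i=c$, and let $c_{i+l}\equiv j_1+l$ and $c_{i-l}\equiv j_2+l\pmod C$ for $l\ge1$. This is a first-order *Markov* chain. Under $W_\varepsilon$, any observed 1 to the right of $i$ determines $j_1$, and any observed 1 to the left determines $j_2$. Class 1 occurs at least $L=\lfloor\min\{i-1,N-i\}/C\rfloor$ times on each side. The coupling in Theorem 6(b), applied on both sides, gives a distance of at most $(4\ln L+4)/L$. □

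### 7.2 Threshold for Strings of Fixed Length

**Theorem 7.** *For all $C,N\ge2$,*

$$\theta_C-\frac{\ln(C+1)}{4(N-1)}\ \le\ \theta_{C,N}\ \le\ \theta_C-\frac{2^{-18}}{C^5(N-1)} .$$

*Proof:* For the left inequality, use constant strings and $W_\varepsilon$, where $(1-\varepsilon)^{N-1}=\frac1{C+1}$. Choose $p$ proportional to $(\frac{C+1}{1-\varepsilon},1,\dots,1)$. Given $x=1$, the class is known. Given $x=0$, the posterior is $\pi_C$, and $y$ changes it to $e_1$ or to $\mathbf 1/C$, each with probability $\frac12$. Hence $\Delta A_i=0$ and $\Delta G_i\ge(1-\varepsilon)\theta_C$. Now use $\varepsilon\le\frac{\ln(C+1)}{N-1}$ and $\theta_C<\frac14$.

For the right inequality, assume $\Delta A_i=0$. Let $\mu$ be the distribution of $x$, and consider only $x$ with $\mu(x)>0$. Put $p_x=pr(\cdot|x)$, and let $c(x)$ maximize $p_x$. Since $\Delta A_i=0$, the class $c(x)$ also maximizes $p_x(c)\,pr(y|c)$ for every $y$.

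Let $\pi^{(c)}=\frac12e_c+\frac1{2C}\mathbf 1$. Applying (2) conditionally on $x$ gives

$$\kappa:=\theta_C-\Delta G_i=\sum_x\mu(x)\kappa(x),\qquad\kappa(x)=\|p_x-\pi^{(c(x))}\|^2+D(x),$$

where $D(x)$ is the quantity $D$ for $pr(c,y|x)$. Call $x$ *good* if $\kappa(x)<\frac1{64C^3}$. For good $x$, we have $\|p_x-\pi^{(c(x))}\|<\frac1{4C}$. So all entries of $p_x$ are at least $\frac1{4C}$, and the largest exceeds each of the others by at least $\frac14$.

We claim that all good observations have the same decision. Suppose that $x$ and $x'$ are good, with $c(x)=1$ and $c(x')=2$. Optimality of class 2 at $x'$ gives $pr(y|2)\ge pr(y|1)/(4C)$ for every $y$. Each posterior $q=pr(\cdot|x,y)$ therefore satisfies $q(2)\ge\frac{q(1)}{16C^2}\ge\frac1{16C^3}$. It follows that

$$q(1)-\|q\|^2=\sum_cq(c)[q(1)-q(c)]\ge\frac{q(1)-q(2)}{16C^3}.$$

Averaging over $y$ gives $D(x)\ge\frac1{64C^3}$, a contradiction.

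Label the classes so that $c(x)=1$ for all good $x$. For every other $x$, we have $\|p_x-\pi_C\|^2\le2\le128C^3\kappa(x)$. Thus

$$\|p-\pi_C\|^2+\sum_x\mu(x)\|p_x-p\|^2=\sum_x\mu(x)\|p_x-\pi_C\|^2\le128C^3\kappa. \tag{11}$$

Suppose that $\kappa<2^{-18}/(C^5(N-1))$. Then (11) gives, for every class $c$, both $p(c)\ge\frac1{4C}$ and

$$\chi^2\big(W(\cdot|c)\,\|\,\mu\big)=\sum_x\mu(x)\frac{(p_x(c)-p(c))^2}{p(c)^2}\le\frac{2^{-7}}{N-1}.$$

We use three standard facts about the $\chi^2$ divergence, cf. [10, Sec. 2.4]. The quantity $1+\chi^2$ is multiplicative over product distributions, $\chi^2$ is convex in its first argument, and the $\ell_1$ distance is at most $\sqrt{\chi^2}$. They imply

$$\big\|pr(\cdot|c)-\mu^{\otimes(N-1)}\big\|_1\le\sqrt{e^{1/128}-1}<\frac1{10}$$

for the distribution of $y$ given any class $c$. Replacing each of these distributions by $\mu^{\otimes(N-1)}$ makes the *Gini* difference zero and leaves $pr(c,x)$ unchanged. By the Lipschitz property, $\Delta G_i<\frac1{10}$. But $\Delta G_i=\theta_C-\kappa>\frac18-2^{-18}>\frac1{10}$, a contradiction. □

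## 8 Conclusions & Outlook

Together with the case $M>C$ from [9], Theorem 1 gives the exact relation between accuracy difference and *Gini* difference for all finite numbers of classes and observations. A small observation set leaves the threshold $\theta_C$ unchanged, but can considerably raise the gain guaranteed above it. Theorem 5 gives the corresponding exact range for feature selection.

For context reduction, the bounds of [9] can be improved at every fixed length, while no improvement is valid for all lengths. For fixed $C$, the region converges at the rate $(\log N)/N$, and the threshold at the rate $1/N$. The exact region for a fixed length remains open. So do the best constants in these rates, and the corresponding questions for stationary language models.
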